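# Beating the Coupon Collector in Uncoded UFH-Based Anti-Jamming Communication: Tight Delivery Times for a Wide Band and an Unobserved Receiver

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the adaptive uncoordinated frequency hopping (UFH) scheme of Wang, Xu, Ren and Li, an uncoded message of $l$ packets takes order $l\ln l$ timeslots, the coupon-collector time. We show that this order can be beaten without coding, feedback or shared secrets, and we determine by how much. The sender, receiver and jammer use fixed numbers $k_s,k_r,k_j$ of $n\to\infty$ channels per slot. The jammer hears all past transmissions but cannot observe the receiver, and delivery must succeed with probability tending to one. If $k_s\le k_j$ and $\ln n/\ln\ln\ln l\to\infty$, the optimal time is**

$$(1+o(1))\,\frac{l\ln l}{k_s}\left(\frac1{\ln n}+\frac1{\ln\min\{n,\ln l\}}\right).$$

**If $k_r\le k_j<k_s$, it is $\Theta(l\ln l/\ln n+l\sqrt{\ln l})$. In the remaining case it is $\Theta(l)$. Our protocol uses the set of packets that the receiver still lacks as a secret, although the sender does not know this set either. The lower bounds hold for every packet schedule and every receiver.**

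***Index Terms*—Anti-jamming, uncoordinated frequency hopping, coupon collector, delivery time, lower bounds.**

## I. Introduction

Frequency hopping protects a wireless link from jamming as long as the two ends share a secret hopping sequence. Nodes that have never met have no such secret. In uncoordinated frequency hopping (UFH) [2], [3], they hop independently, and a packet gets through when they meet on an unjammed channel.

Wang, Xu, Ren and Li [1] equipped the UFH receiver with a bandit algorithm and analyzed the time needed to deliver a fragmented message. In their uncoded scheme the sender, which has no feedback, draws each packet uniformly from the $l$ fragments. The receiver therefore needs about $l\ln l$ receptions [1, Lemmas 2 and 3].

When the sender and the jammer hop uniformly, any receiver obtains on average at most $k_sk_r(n-k_j)/n^2$ packets per slot. This leads to the choice $n=2k_j$ in [1] and to a delivery time of about $4k_jl\ln l/(k_sk_r)$. A better regret bound cannot shorten this time. However, the simulations in [1, Sec. V-C] show that a round-robin packet order can. We ask what the best schedule and the best receiver can achieve together.

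The order $l\ln l$ looks hard to avoid. A jammer can block a predictable transmission, a receiver usually misses an unpredictable one, and the sender cannot tell which packets need repeating. But the receiver knows which packets it lacks, and the jammer can be kept from knowing. The sender can then publish the channel of every packet. The receiver waits on the right channel, while the jammer cannot tell which channel matters. Our contributions are as follows.

1. We construct a protocol from this observation. With enough channels, it delivers an uncoded message in $(1+o(1))\,l\ln l/(k_s\ln\ln l)$ slots, and in $O(l\sqrt{\ln l})$ slots if $k_s>k_j$. It also helps on a fixed band. For single-radio nodes with $k_j=7$ and $n=14$, the asymptotic coefficient of $l\ln l$ falls from $28$ to below $2.9$.

2. We prove matching lower bounds for fixed $k_s,k_r,k_j$ and a growing band. For $k_r\le k_j<k_s$ they match in order. For $k_s\le k_j$ they match in the leading constant, provided $\ln n/\ln\ln\ln l\to\infty$. The results extend to optimal erasure codes whose rate tends to one.

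3. We show that the gain depends on the receiver being unobserved. If $k_r\le k_j$ and the jammer sees where the receiver has listened, order $l\ln l$ is necessary on every band.

**Organization.** Section II gives the model and Section III the protocol. Section IV contains the upper and lower bounds. Section V reviews related work, and Section VI concludes. The longest proof is in Appendix A.

## II. Network Models and Problem Formulation

### A. System Model

A sender and a receiver share a slot clock and $n$ channels, where $n>\max\{k_s,k_r,k_j\}$. The sender holds packets $1,\dots,l$. In each slot, each of its $k_s$ radios is idle or sends one packet, and different radios use different channels. A packet may carry a header generated from the sender's random coins.

The sender gets no feedback and does not sense the band. Its *schedule* $X=(X_1,\dots,X_T)$, which lists the packets, channels and headers of every slot, is thus generated from its own coins. The schedule may have any distribution.

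In slot $t$ the receiver listens on a set $R_t$ of at most $k_r$ channels. It chooses this set from its earlier observations and its private randomness $\omega$. As in [1], packet verification discards forgeries, so the only effect of jamming is erasure.

### B. Attack Model

The jammer knows the protocol and is computationally unbounded. In slot $t$ it blocks a set $J_t$ of at most $k_j$ channels, chosen from its own coins and the whole past schedule $X_{<t}$. It does not observe the receiver. The coins of the three parties are independent.

A transmission is *met* if its channel lies in $R_t$. It is received if it is met and its channel is not in $J_t$. We call the schedule together with the jammer's coins the *transcript*. We will repeatedly use the fact that $\omega$ is independent of the transcript.

**Discussion.** The oblivious and adaptive jammers defined in [1, Sec. II-B] are special cases of ours, so our protocol works against them. Most of our lower bounds use the stronger ability to overhear the entire band. The simulations in [1] also include a jammer that learns about the receiver's channels, which those authors regard as infeasible. We consider an observed receiver in Section IV-C.

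### C. Optimal Message Delivery: The Problem Formulation

Delivery *succeeds* if fewer than $d$ packets are missing after slot $T$. The case $d=1$ is delivery without message coding. A larger $d$ describes an optimal erasure code of length $l$ that needs any $l-d+1$ packets. Put

$$H=\ln(l/d),$$

so that $H=\ln l$ without coding.

*Definition 1:* The *optimal delivery time* $T^*$ is the least $T$ for which some protocol succeeds with probability at least $1/2$ against every jammer.

Throughout, $k_s,k_r,k_j$ are fixed and $H\to\infty$. Implied constants may depend on $k_s,k_r,k_j$. The value $1/2$ is unimportant. Our protocols succeed with probability $1-O(1/H)$, and below our lower bounds the success probability tends to zero.

## III. The Proposed Approach: Masking and Collection

### A. Solution Overview

The protocol has two phases. The *masking phase* leaves the jammer with no good guess about which packets are missing. Given the transcript, each packet outside a negligible set is then missing with probability at most a small number $w$. Many packets may still be missing.

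The *collection phase* makes repeated passes over the packets. Each pass divides them publicly into pools and gives each packet a public channel. Only the order within a pool is private. The pools are small enough that a missing packet is usually the only one in its pool, so the receiver can wait for it. They are large enough that the jammer faces many candidates.

Fix a real $\Gamma\ge6$ and an integer $m$ with $k_j<m\le n/k_s$. Put

$$w=\frac1{16k_sk_j\Gamma^4m^3},\qquad \gamma=\frac{k_j+3/\Gamma}{m}<1 .$$

Let $l'$ be the least prime with $l'\ge l/k_s$. Give each sending radio its own *lane* of $m$ channels and its own $l'$ packets, indexed by $\mathbb Z_{l'}$. Spare positions hold dummy packets, which never count as missing. The receiver uses only one radio.

### B. The Masking Phase

**Algorithm 1** Masking

*Variant A (any $k_s$).* The input is an integer $m_1$ with $k_j<m_1\le m$ and a number $\theta\in(0,1/2]$. Put

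$$y=\lceil k_sm_1\ln(1/w)\rceil,\qquad P_1=\left\lceil\frac{H+\ln\Gamma+y\ln(m_1/\theta)}{\ln\big(m_1/(k_j+\theta)\big)}\right\rceil .$$

1. Each radio cycles through its packets $P_1$ times. In every slot it picks uniformly among the first $m_1$ channels of its lane.
2. In every slot the receiver picks uniformly among these $k_sm_1$ channels.

*Variant B ($k_s>k_j$).*

1. Each packet is sent simultaneously on channels $1,\dots,k_j+1$ for $\lceil(k_j+1)\ln(1/w)\rceil$ slots.
2. In every slot the receiver picks uniformly among these channels.

*Lemma 1:* After either variant there is a set $D$ of packets, determined by the transcript, with $\mathbb E|D|\le d/\Gamma$ and the following property. Given the transcript, each packet outside $D$ is missing with probability at most $w$.

*Proof:* In Variant B, every slot contains an unjammed copy of the current packet. The receiver finds one with probability at least $1/(k_j+1)$, independently across slots given the transcript. So $D=\emptyset$ works.

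In Variant A, let $Y$ count the unjammed transmissions of a given packet. Put the packet in $D$ if $Y<y$. A packet outside $D$ is missing with conditional probability at most $(1-1/(k_sm_1))^y\le w$.

Given the past, each transmission is jammed with probability at most $k_j/m_1$. Hence

$$\mathbb E(\theta/m_1)^Y\le\big((k_j+\theta)/m_1\big)^{P_1}.$$

Markov's inequality gives $\mathbb P(Y<y)\le e^{-H}/\Gamma$. Summing over the $l$ packets proves the bound on $\mathbb E|D|$. ■

### C. The Collection Phase

Put $u_r=\Gamma wl\gamma^r$, and let $P_2$ be the least $r\ge0$ with $u_r\le d/2$. Since $u_0\le l/2$, we have $P_2\le\lceil H/\ln(1/\gamma)\rceil$.

**Algorithm 2** Collection

For each pass $r=0,\dots,P_2-1$:

1. Independently for each lane, the sender draws uniform $a_1,a_3\in\mathbb Z_{l'}\setminus\{0\}$ and $a_2,a_4\in\mathbb Z_{l'}$. Packet $z$ of the lane gets position $(a_1z+a_2)\bmod l'$. Its channel within the lane is $h(z)=((a_3z+a_4)\bmod l')\bmod m$.
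2. The sender announces these $O(\log l)$ bits in a header for $\tau=\lceil(k_j+1)^2\ln\Gamma\rceil$ slots. In these slots both nodes hop uniformly on channels $1,\dots,k_j+1$, and the receiver keeps only the header.
3. The positions are cut into intervals of length $M=\lfloor l'/(\Gamma mu_r)\rfloor$, the last possibly shorter. A *pool* consists of the packets, from all lanes, whose positions lie in one interval.
4. The pools are sent one after another. Each radio sends its part of the pool in an independent, uniformly random order, using channel $h(z)$ for packet $z$.
5. If the receiver lacks a packet of the current pool, it stays on the channel of the lowest-numbered such packet until the pool ends.

Since $1/2<u_r\le u_0\le l'/(\Gamma m)$, we have $1\le M\le l'$. The number of pools is at most $2l'/M\le4\Gamma mu_r$.

We use two standard properties of these hash functions [4]. Two distinct packets of one lane get a uniformly random pair of distinct positions. They get the same channel with probability at most $1/m$. In particular, any two distinct packets, in the same lane or not, share a pool with probability at most $M/l'$.

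*Lemma 2:* Algorithm 2 takes $P_2(l'+\tau)$ slots. When it follows Algorithm 1, delivery fails with probability at most $(2P_2+3)/\Gamma$ against every jammer.

*Proof:* An announcement gets through in each slot with conditional probability at least $(k_j+1)^{-2}$. It is therefore missed with probability at most $1/\Gamma$. We analyze a receiver that is handed all announcements, and add $P_2/\Gamma$ to its failure probability.

Let $U_r$ be the set of packets outside $D$ that are missing after $r$ passes. Let $\mathcal E_r$ be the event that $|D|<d/2$ and $|U_s|\le u_s$ for all $0\le s\le r$. Thus $\mathcal E_{-1}=\{|D|<d/2\}$. We prove by induction that

$$\mathbb E\big[|U_r|\,\mathbf 1(\mathcal E_{r-1})\big]\le u_r/\Gamma\qquad(0\le r\le P_2).\tag{1}$$

Lemma 1 gives the case $r=0$. A packet of $U_r$ remains missing after pass $r$ only if it shares its pool with another missing packet or its transmission is jammed.

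*Shared pools.* On $\mathcal E_r$, at most $u_r+d/2\le2u_r$ packets are missing. The new positions are independent of the past. So the expected number of packets of $U_r$ that share a pool with another missing packet, counted on $\mathcal E_r$, is at most

$$\frac{u_r}\Gamma\cdot\frac{2u_rM}{l'}\le\frac{2u_r}{\Gamma^2m}.\tag{2}$$

*Jamming.* Condition on the transcript before pass $r$. Let $w_i$ be the conditional probability that $i\in U_r$ and $\mathcal E_r$ holds. Lemma 1 gives $w_i\le w$. Revealing the rest of the transcript does not change $w_i$, because the transcript is independent of $\omega$. It therefore suffices to bound the expected total weight of the jammed packets. Write $W(Q)=\sum_{i\in Q}w_i$.

Fix the positions, and let $C$ be the part of one pool in one lane. Consider the slot in which a set $Q\subseteq C$ of $\nu$ packets remains unsent. The set $Q$ is a uniform $\nu$-subset of $C$, independent of $h$. Given everything the jammer knows, the next packet is uniform in $Q$.

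Let $W_f$ be the weight of the packets of $Q$ assigned to channel $f$ of the lane. By Cauchy–Schwarz, the expected weight jammed in this slot is at most

$$\frac1\nu\left(\frac{k_jW(Q)}m+\sqrt{k_j\sum\nolimits_f\big(W_f-W(Q)/m\big)^2}\right).$$

The collision bound for $h$ gives

$$\mathbb E_h\sum_f\Big(W_f-\frac{W(Q)}m\Big)^2=\mathbb E_h\sum_fW_f^2-\frac{W(Q)^2}m\le\sum_{i\in Q}w_i^2\le wW(Q).$$

Also $\mathbb EW(Q)=\nu W(C)/|C|$. Apply Jensen's inequality and sum over $\nu$, using $\sum_{\nu\le|C|}\nu^{-1/2}\le2\sqrt{|C|}$. The expected weight jammed in $C$ is at most

$$k_jW(C)/m+2\sqrt{k_jwW(C)}.$$

There are at most $4k_s\Gamma mu_r$ sets $C$. Their total weight has expectation at most $u_r/\Gamma$ by (1). Cauchy–Schwarz and Jensen now bound the total expected jammed weight by

$$\frac{k_ju_r}{\Gamma m}+4u_r\sqrt{k_sk_jmw}=\frac{k_ju_r}{\Gamma m}+\frac{u_r}{\Gamma^2m}.\tag{3}$$

The sum of (2) and (3) is $u_{r+1}/\Gamma$, which proves (1).

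By Lemma 1, (1) and Markov's inequality, $\mathcal E_{P_2}$ fails with probability at most $(P_2+3)/\Gamma$. On $\mathcal E_{P_2}$, fewer than $d$ packets are missing. ■

## IV. Performance Analysis

Our main result is the following.

*Theorem 3:* In the model of Section II, fix $k_s,k_r,k_j$ and let $H\to\infty$ and $n\to\infty$.

(a) If $k_s\le k_j$ and $\ln n/\ln\ln H\to\infty$, then

$$T^*=(1+o(1))\,\frac{lH}{k_s}\left(\frac1{\ln n}+\frac1{\ln\min\{n,H\}}\right).\tag{4}$$

(b) If $k_r\le k_j<k_s$, then

$$T^*=\Theta\big(lH/\ln n+l\sqrt H\big).$$

If moreover $\ln n=o(\sqrt H)$, then $T^*=(1+o(1))\,lH/(k_s\ln n)$.

(c) If $k_j<\min\{k_s,k_r\}$, then $T^*=\Theta(l)$.

Part (c) is immediate. Each packet can be sent once on $k_j+1$ fixed channels, all monitored by the receiver, and every protocol needs at least $(l-d)/k_s$ slots. Parts (a) and (b) follow from Theorems 4, 6 and 7 below.

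### A. Upper Bounds

*Theorem 4:* Let $H,n\to\infty$. The following times are achievable with failure probability $O(1/H)$.

(a) For all $k_s,k_r,k_j$, the right side of (4).

(b) For $k_s>k_j$, the time $O(lH/\ln n+l\sqrt H)$. If also $\ln n=o(\sqrt H)$, the time $(1+o(1))\,lH/(k_s\ln n)$.

*Proof:* Take $\Gamma=H^2$. Since $P_2=O(H)$, Lemma 2 gives the failure probability. Since $l\ge e^H$, we have $\tau=o(l)$. The prime number theorem gives $l'=(1+o(1))\,l/k_s$. Thus, whenever $m\to\infty$ and $\ln m=o(H)$, collection takes at most $(1+o(1))\,lH/(k_s\ln m)$ slots.

For (a), use Variant A with $\theta=1/2$ and

$$m=\min\{\lfloor n/k_s\rfloor,\lfloor e^{(\ln H)^2}\rfloor\},\qquad m_1=\min\{m,\lfloor H/(\ln H)^4\rfloor\}.$$

Then $\ln(1/w)=O((\ln H)^2)$, so $y\ln(2m_1)=o(H)$. Hence $P_1=(1+o(1))H/\ln\min\{n,H\}$, and masking takes $P_1l'$ slots. For collection, $1/\ln m\le(1+o(1))(1/\ln n+(\ln H)^{-2})$. The last term is negligible in (4).

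For (b), use Variant B with $m=\min\{\lfloor n/k_s\rfloor,\lfloor e^{\sqrt H}\rfloor\}$. Collection then fits within the stated times. Masking takes $O(l\ln(Hm))$ slots. This is always $O(l\sqrt H)$, and it is $o(lH/\ln n)$ when $\ln n=o(\sqrt H)$. ■

### B. Lower Bounds

We strengthen the receiver by letting $R_t$ be any function of $\omega$ and the transcript before slot $t$. Let $N_i$ be the number of transmissions of packet $i$.

Each proof fixes $\epsilon\in(0,1)$, chooses a number $N$, and considers a protocol with

$$k_sT\le(1-\epsilon)Nl.\tag{5}$$

The set $I=\{i:N_i\le N\}$ is determined by $X$ and has at least $\epsilon l$ elements. We show that delivery fails with probability $1-o(1)$, and then let $\epsilon\to0$. The tool is the following second-moment criterion.

*Lemma 5:* Assume (5). Suppose there are a constant $\delta>0$, random variables $L_i\ge0$ and events $\mathcal G_i$, for $i\in I$, such that:

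1. $\mathbb E[L_i\mid X]=1$, and $\mathbb E[L_iL_{i'}\mid X]\le1$ for $i\ne i'$.
2. On $\mathcal G_i\cap\{L_i>0\}$, packet $i$ is missing and $L_i\le e^{(1-\delta)H}$.
3. $\mathbb E\sum_{i\in I}L_i\mathbf 1(\mathcal G_i^c)=o(l)$.

Then delivery fails with probability $1-o(1)$.

*Proof:* Let $\Sigma=\sum_{i\in I}L_i\mathbf 1(\mathcal G_i)$. Conditions 1 and 2 give $\mathbb E[\Sigma^2\mid X]\le|I|^2+|I|e^{(1-\delta)H}$. Since $e^H\le l$,

$$\mathbb E(\Sigma-|I|)^2\le le^{(1-\delta)H}+2l\,\mathbb E\sum_{i\in I}L_i\mathbf 1(\mathcal G_i^c)=o(l^2).$$

So $\Sigma\ge\epsilon l/2$ with probability $1-o(1)$. By condition 2, the number of missing packets is then at least $\epsilon de^{\delta H}/2$, which exceeds $d$ for large $H$. ■

We write $\mathbb Q_i(\mathcal A)=\mathbb E[L_i\mathbf 1(\mathcal A)\mid X]$.

*Theorem 6:* The following bounds hold for every $n$.

(a) If $\min\{k_s,k_r\}\le k_j$, then $T^*\ge(1-o(1))\,lH/(k_s\ln(k_sn))$.

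(b) If $k_r\le k_j$, then $T^*\ge(1-o(1))\,(l/k_s)\sqrt{H/\ln4}$.

*Proof:* In every slot the jammer draws a uniform label in $\{1,\dots,k_s\}$. A packet is *selected* if the label names the lowest-numbered radio carrying it. At most one packet is selected per slot.

In both parts, $L_i$ is a product with one factor for each slot in which $i$ is sent. Each factor has mean one given $X$, $\omega$ and the earlier coins, and it vanishes unless $i$ is selected. This gives condition 1. Below, $S$ is the set of channels carrying $i$ in slot $t$.

(a) Let $J_t$ be a uniform set of $k_j$ channels. Use the factor

$$\frac{k_s\,\mathbf 1(i\text{ selected},\ S\cap R_t\subseteq J_t)}{\mathbb P(S\cap R_t\subseteq J_t\mid S,R_t)}.$$

Since $|S\cap R_t|\le k_j$, the denominator is at least $n^{-|S|}$. Hence $L_i\le(k_sn)^N$, and $L_i>0$ implies that $i$ is missing. Apply Lemma 5 with $N=(1-\epsilon)H/\ln(k_sn)$ and with $\mathcal G_i$ the sure event.

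(b) In each slot the jammer draws a fresh copy of $\omega$. It computes the set on which a receiver with that randomness would now listen, and takes this set as $J_t$. Given $X$ and the earlier coins, $S\cap J_t$ and $S\cap R_t$ are independent and have the same law $q_t$. Use the factor

$$\frac{k_s\,\mathbf 1(i\text{ selected},\ S\cap J_t=S\cap R_t)}{q_t(S\cap R_t)}.\tag{6}$$

Again $L_i>0$ implies that $i$ is missing. Take $N=(1-\epsilon)\sqrt{H/\ln4}$. Let $\mathcal G_i$ be the event that all denominators are at least $4^{-N}$. On this event $L_i\le(k_s4^N)^N\le e^{(1-\epsilon)H}$ for large $H$, which gives condition 2.

The factor (6) is at most $k_s\mathbf 1(i\text{ selected})/q_t(S\cap J_t)$. This larger factor depends only on the transcript and has conditional mean at most $2^{|S|}$. Let $\widetilde L$ be the product of the larger factors before slot $t$.

Given $X$ and the earlier coins, the event $q_t(S\cap R_t)<4^{-N}$ has probability at most $2^{|S|}4^{-N}$. It does not involve the jammer's coins from slot $t$ onward. Its $\mathbb Q_i$-probability is therefore at most

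$$\mathbb E[\widetilde L\mid X]\,2^{|S|}4^{-N}\le2^{N_i}4^{-N}\le2^{-N}.$$

Thus $\mathbb Q_i(\mathcal G_i^c)\le N2^{-N}\to0$, and Lemma 5 applies. ■

*Theorem 7:* If $k_s\le k_j$ and $\ln n/\ln\ln H\to\infty$, then

$$T^*\ge(1-o(1))\,\frac{lH}{k_s}\left(\frac1{\ln n}+\frac1{\ln\min\{n,H\}}\right).$$

*Proof:* See Appendix A. ■

The two terms in Theorem 7 are the lengths of our two phases. To first order, no protocol can save time by overlapping them.

### C. Parameter Analysis

*1) Impact of the band size:* Take $d=1$ and $k_s\le k_j$. The optimal time is $(1+o(1))\,l\ln l/(k_s\ln\ln l)$ once $\ln n/\ln\ln l\to\infty$. If instead $n\to\infty$ with $\ln n=O(\ln\ln H)$, Theorems 4(a) and 6(a) differ by a factor $2+o(1)$, and we do not determine the constant.

Theorem 4 has failure probability $O(1/H)$, whereas Definition 1 of [1] asks for $l^{-\epsilon}$ with some constant $\epsilon>0$. Under that stricter criterion we obtain the following bound on a fixed band.

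*Corollary 8:* Let $d=1$, and fix $n$ with $m=\lfloor n/k_s\rfloor>k_j$. For every $\eta>0$ there is an $\epsilon>0$ such that, for all large $l$, delivery succeeds with probability at least $1-l^{-\epsilon}$ within

$$(2+\eta)\,\frac{l\ln l}{k_s\ln(m/k_j)}$$

slots. If $k_s>k_j$, then $2+\eta$ may be replaced by $1+\eta$.

*Proof:* Take $\Gamma=l^{2\epsilon}$, $m_1=m$ and $\theta=\epsilon\le1/2$. Lemma 2 gives failure probability $O(l^{-2\epsilon}\ln l)$. Let $T_0=l\ln l/(k_s\ln(m/k_j))$. Collection takes at most $(1+o(1))T_0$ slots. Since $\ln(1/w)=(8\epsilon+o(1))\ln l$, Variant A takes $(1+O(\epsilon\ln(1/\epsilon)))T_0$ slots, and Variant B takes $O(\epsilon)T_0$. Choose $\epsilon$ small. ■

For $k_s=k_r=1$ and $n=2k_j$, the coefficient of $l\ln l$ can thus be brought arbitrarily close to $2/\ln2<2.9$, whatever $k_j$ is. Uniform hopping with random packet selection has coefficient $4k_j$.

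*2) Impact of a shared secret:* The proof of Theorem 6(a) never uses the independence of $X$ and $\omega$. It therefore also applies to nodes that share a key. For $k_s=k_r=1$, $n\to\infty$ and $n\le H$, round-robin transmission on secret uniform channels attains that bound, by Markov's inequality.

Under the growth condition of Theorem 3(a), a key thus saves exactly a factor of two in this range. If $k_r\le k_j<k_s$, $n\to\infty$ and $\ln n=o(\sqrt H)$, it saves nothing to first order.

*3) Impact of observing the receiver:* A wide band no longer reduces the order of the delivery time if the jammer can follow the receiver.

*Theorem 9:* Suppose $k_r\le k_j$ and the jammer also sees $R_1,\dots,R_{t-1}$ before slot $t$. Then, for every $n$, the optimal delivery time is at least $(1-o(1))\,lH/(k_s\ln(2k_s))$.

*Proof:* The jammer draws $J_t$ from the conditional law of $R_t$ given all that it has seen. Define $L_i$ by (6), where $q_t$ is now also conditioned on $R_{<t}$. Condition 1 of Lemma 5 holds as before.

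Given $X$, the earlier coins and $R_{<t}$, the $3/2$ power of the factor (6) has mean

$$\sqrt{k_s}\sum_{Z\subseteq S}\sqrt{q_t(Z)}\le(2k_s)^{|S|/2}.$$

With $N=(1-\epsilon)H/\ln(2k_s)$, this gives $\mathbb E[L_i^{3/2}\mid X]\le e^{(1-\epsilon)H/2}$. Let $\mathcal G_i=\{L_i\le e^{(1-\epsilon/2)H}\}$. Markov's inequality gives $\mathbb Q_i(\mathcal G_i^c)\le e^{-\epsilon H/4}$, and Lemma 5 applies. ■

## V. Related Work

### A. Anti-jamming communication without shared secrets

Strasser et al. introduced UFH [2] and studied its efficiency with erasure codes [3]. Slater et al. [5] developed coding methods for verifying fragments. The closest work to ours is [1], from which we take the three-party model and the question of delivery time with and without coding.

Later work improved the learning guarantees available to the receiver [6], [7]. These guarantees count receptions rather than distinct packets, and they leave the sender's schedule unchanged. Meier et al. [8] study device discovery under jamming, and Wiese and Papadimitratos [9] study the coded capacity of frequency hopping. We know of no earlier $o(l\ln l)$ protocol for uncoded delivery without feedback or secrets when $\min\{k_s,k_r\}\le k_j$.

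### B. Coding gaps and proof techniques

The waste caused by repeating uncoded packets is a standard motivation for fountain codes [10]. With such codes, UFH takes $O(l)$ slots for fixed numbers of radios. Censor-Hillel et al. [11] prove logarithmic gaps between coding and routing in radio networks with random faults. Theorem 6(a) is a form of the familiar random-erasure bound, and we include it for completeness. Theorems 6(b) and 7 give obstacles that persist however wide the band is.

We use the universal hashing of Carter and Wegman [4]. Hashing has also been used to tell a broadcast client when to tune in [12]. An adversary that imitates an honest node appears, for example, in [13]. Reweighting by a mean-one martingale to follow a surviving object is a standard method for branching processes [14]. We combine it with a truncated second moment.

## VI. Conclusion

For fixed numbers of radios, a growing band and an unobserved receiver, we determined the order of the optimal delivery time of uncoded UFH. On a sufficiently wide band it is $l\ln l/\ln\ln l$, $l\sqrt{\ln l}$ or $l$, depending on the numbers of radios. For $k_s\le k_j$ we also determined the leading constant under a mild growth condition on $n$.

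The results are asymptotic, and we make no claim about short messages. The exact constants for a fixed band and for the $l\sqrt{\ln l}$ regime remain open.

## Appendix A
## Proof of Theorem 7

Put

$$a=\ln\min\{n,H\},\qquad b=\ln(3n),\qquad N=(1-\epsilon)H\left(\frac1a+\frac1b\right),$$

and assume (5). Also put

$$K=\lceil(\ln H)^8\rceil,\qquad\alpha=\frac{e^{-a}}{3k_r},\qquad\kappa=\frac1{24K^2}.$$

We have $N\le2H/a$, and the growth condition gives $\ln K=o(a)$. Hence

$$N=o(H),\qquad N\ln(1/\kappa)=o(H).\tag{7}$$

The idea is to classify transmissions as predictable or unpredictable. The jammer can keep a packet as a known target, at a cost of about $a$ in log-probability per unpredictable transmission. It can instead rely on chance hits whenever the receiver meets the packet, at a cost of about $b$ per predictable transmission. We switch from the first method to the second at a suitable point, and pay only the smaller of the two totals.

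### A. Predictable transmissions

Let $v=(t,x)$ denote radio $x$ in slot $t$. Let $p_v(f,i)$ be the probability, given $X_{<t}$, that it sends packet $i$ on channel $f$. Write $p_v(f,\cdot)$ and $p_v(\cdot,i)$ for the marginals.

We assign a rate $s_v$ to every transmission, by induction on $t$. Let $\sigma_{i,t}$ be the product of the rates of the transmissions of $i$ before slot $t$. The pair $(f,i)$ is *predictable at $v$* if

$$p_v(f,\cdot)\ge\frac1K\qquad\text{or}\qquad p_v(f,i)\ge\frac{\max\{p_v(\cdot,i),\sigma_{i,t}\}}K.\tag{8}$$

If the pair actually sent is predictable, we call the transmission predictable and set $s_v=\kappa$. Otherwise we set $s_v=\alpha$. The classification and the rates depend only on $X$.

### B. The jammer

The jammer keeps a set $V_t$ of targets, which initially contains every packet. Before slot $t$ it forms the following channel sets.

- For each $v=(t,x)$, the set $\Lambda_v$ contains the channels $f$ such that $(f,i)$ is predictable at $v$ for some $i\in V_t$.
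- The set $\Lambda'_t$ contains the channels that lie in $R_t$ with probability at least $1/H$, given the transcript so far. Thus $|\Lambda'_t|\le k_rH$.

Independently for each sending radio, the jammer picks one of $\{1,\dots,n\}$, $\Lambda'_t$ and $\Lambda_v$ with equal probability. It jams a uniform element of the chosen set, if that set is nonempty. This uses at most $k_s\le k_j$ channels.

For a transmission $v$, let $B_v$ be the event that the pick made for $v$ hits its channel. Let $q_v$ be the probability of $B_v$ given $X$ and the coins of earlier slots. Then $q_v\ge e^{-b}$. Call $v$ *exceptional* if $q_v<s_v$.

After the slot, the jammer draws an independent uniform $\xi_v\in[0,1]$ and defines

$$A_v=\begin{cases}B_v\cap\{\xi_v\le s_v/q_v\}&\text{if $v$ is not exceptional,}\\ \{\xi_v\le s_v\}&\text{if $v$ is exceptional.}\end{cases}$$

It removes the transmitted packet from the targets unless $A_v$ occurs.

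Given $X$, $\omega$ and all earlier coins, $A_v$ has probability exactly $s_v$. So, given $X$, the events $A_v$ are independent. The packets therefore belong to $V_t$ independently, with probabilities $\sigma_{i,t}$.

### C. Weights

Number the transmissions of packet $i$ as $1,\dots,N_i$, in lexicographic order of $(t,x)$. For an integer *cut* $c\ge0$, give transmission $v$, with number $\nu$, the factor

$$\begin{cases}\mathbf 1(A_v)/s_v&\text{if }\nu\le c,\\ \mathbf 1(B_v)/q_v&\text{if $\nu>c$ and $v$ is met,}\\ 1&\text{otherwise.}\end{cases}$$

Let $L_i^c$ be the product of all these factors. Let $L^c_{i,t}$ be the product over the slots before $t$.

Given $X$, $\omega$ and the earlier slots, the factors of different radios in one slot are independent and have mean one. Hence, for all cuts $c,c'$ and all $i\ne i'$,

$$\mathbb E[L_i^c\mid X]=1,\qquad\mathbb E[L_i^cL_{i'}^{c'}\mid X]=1.\tag{9}$$

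The same identities hold for the products before slot $t$.

Write $\mathbb Q_i^c(\mathcal A)=\mathbb E[L_i^c\mathbf 1(\mathcal A)\mid X]$. If $\mathcal A$ is determined by $X$, $\omega$ and the coins before slot $t$, then $L_i^c$ may be replaced here by $L_{i,t}^c$.

*Lemma 10:* Let $\mathcal B_i^c$ be the event that one of the first $c$ transmissions of $i$ is both exceptional and met. For large $H$, every $i\in I$ and every $c$, we have $\mathbb Q_i^c(\mathcal B_i^c)\le N/H$.

*Proof:* Fix one of these transmissions, $v=(t,x)$. Here $L_{i,t}^c=\mathbf 1(i\in V_t)/\sigma_{i,t}$. So it suffices to bound the probability that $v$ is exceptional and met, given $X$ and $i\in V_t$. This conditioning involves only the transcript.

Suppose $v$ is unpredictable. If its channel lies in $\Lambda'_t$, then

$$q_v\ge\tfrac13\max\{1/n,1/(k_rH)\}\ge\alpha.$$

An exceptional $v$ thus uses a channel outside $\Lambda'_t$, and it is met with conditional probability at most $1/H$.

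Suppose $v$ is predictable. Its channel lies in $\Lambda_v$, so it can be exceptional only if $|\Lambda_v|>8K^2$. At most $K$ channels satisfy the first condition in (8). A packet $i'$ satisfies the second condition for at most $K$ channels, and only if $\sigma_{i',t}\le Kp_v(\cdot,i')$. Hence at least $6K$ such packets other than $i$ must lie in $V_t$.

Their number in $V_t$ is a sum of independent indicators with mean at most $K$. It reaches $6K$ with probability at most

$$K^{6K}/(6K)!\le(e/6)^{6K}\le1/H.$$

A union bound over at most $N$ transmissions finishes the proof. ■

Next we show that the receiver rarely meets unpredictable transmissions. Call a transmission of $i$ in slot $t$ *$c$-lucky* if it is unpredictable, it is met, and $L^c_{i,t}\le1/\sigma_{i,t}$. Define

$$Y_i^c=\sum_{c<\nu\le\min\{N_i,N\}}\frac{\mathbf 1(\text{transmission $\nu$ of $i$ is $c$-lucky})}{\nu-c}.$$

*Lemma 11:* $\displaystyle\mathbb E\sum_i\sum_{c\ge0}L_i^cY_i^c=O\big(Nl\ln H/\sqrt K\big)$.

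*Proof:* Fix $v=(t,x)$ and condition on $X_{<t}$. Let $\nu_i$ count the transmissions of $i$ before slot $t$. If $v$ carries $i$, its number lies between $\nu_i+1$ and $\nu_i+k_s$. Put $Z_i=0$ if $\nu_i\ge N$, and otherwise put

$$Z_i=\sum_{c=0}^{\nu_i+k_s-1}\frac{L^c_{i,t}\,\mathbf 1(L^c_{i,t}\le1/\sigma_{i,t})}{\max\{1,\nu_i+1-c\}}.$$

The reciprocals of the denominators sum to at most $C=k_s+\ln(N+1)$. By (9), for $i\ne i'$,

$$\mathbb EZ_i\le C,\qquad\mathbb EZ_iZ_{i'}\le C^2,\qquad\mathbb EZ_i^2\le C^2/\sigma_{i,t}.$$

Given $X_{<t}$, the choice $X_t$ is independent of $R_t$ and the $Z_i$. So $v$ contributes to the expectation in the lemma at most

$$\mathbb E\sum_{f\in R_t}\ \sum_{i:\,(f,i)\text{ unpredictable}}p_v(f,i)Z_i.$$

The pairs with $p_v(f,i)<p_v(\cdot,i)/K$ contribute at most $k_rC/K$.

By (8), every other unpredictable pair satisfies both $p_v(f,\cdot)<1/K$ and $p_v(f,i)<\sigma_{i,t}/K$. Let $F_f$ be the sum of $p_v(f,i)Z_i$ over these pairs with channel $f$. With all sums restricted to these pairs,

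$$\mathbb E\sum_fF_f^2\le C^2\sum_f\Big(\sum_ip_v(f,i)\Big)^2+C^2\sum_{f,i}\frac{p_v(f,i)^2}{\sigma_{i,t}}\le\frac{2C^2}K.$$

Cauchy–Schwarz gives $\mathbb E\sum_{f\in R_t}F_f\le C\sqrt{2k_r/K}$. Finally, $C=O(\ln H)$, and there are $k_sT\le Nl$ choices of $v$. ■

### D. Choosing the cut

If $L_i^c>0$ and $\mathcal B_i^c$ does not occur, then every met transmission of $i$ is jammed, so $i$ is missing. It remains to choose cuts for which the weights are small enough for Lemma 5.

*Case 1: $b>(\ln H)^2$.* Take $c=N_i$ and $L_i=L_i^c$, and let $\mathcal G_i$ be the complement of $\mathcal B_i^c$. Since $a/b\le1/\ln H$, (7) gives

$$\ln L_i\le Na+o(H)=(1-\epsilon+o(1))H.$$

By (9) and Lemma 10, Lemma 5 applies.

*Case 2: $b\le(\ln H)^2$.* Fix $i\in I$. Among its first $\nu$ transmissions, let $\lambda_\nu$ be unpredictable and $\mu_\nu$ predictable. Put

$$G_\nu=a\lambda_\nu-b\mu_\nu,\qquad G_{\min}=\min_{0\le\nu\le N_i}G_\nu.$$

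Call $c\in\{0,\dots,N_i\}$ *admissible* if

$$G_c\le G_{\min}+\epsilon H/2\qquad\text{and}\qquad G_\nu\ge G_c\ \text{ for all }\nu\ge c.$$

Admissibility depends only on $X$. If $N_i$ is admissible, choose $c=N_i$, so that $Y_i^c=0$.

Otherwise $G_{N_i}>G_{\min}+\epsilon H/2$. For each integer $0\le r\le\epsilon H/(2a)$, the last index at which $G\le G_{\min}+ra$ is admissible. These indices are distinct, because each is less than $N_i$ and $G$ rises by at most $a$ per step. So there are at least $\epsilon H/(2a)\ge\epsilon N/4$ admissible cuts. Choose $c$ uniformly among them, independently of everything else given $X$.

With this cut $c=c(i)$, put $L_i=L_i^c$. Let $\mathcal G_i$ be the event that $\mathcal B_i^c$ does not occur and $Y_i^c\le1/b$. Condition 1 of Lemma 5 follows from (9). By Lemmas 10 and 11 and Markov's inequality, the expectation in condition 3 is at most

$$\frac{lN}H+b\cdot\frac4{\epsilon N}\cdot O\!\left(\frac{Nl\ln H}{\sqrt K}\right)=o(l).$$

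For condition 2, suppose $\mathcal G_i$ holds and $L_i>0$. Let $L(\nu)$ and $\sigma(\nu)$ be the products of the first $\nu$ factors and the first $\nu$ rates of packet $i$. For $\nu\le c$ we have $L(\nu)=1/\sigma(\nu)$. We claim that for $c\le\nu\le N_i$,

$$\ln L(\nu)\le\ln\frac1{\sigma(c)}+b(\mu_\nu-\mu_c)+(\nu-c)\le\ln\frac1{\sigma(\nu)}.\tag{10}$$

For the second inequality, admissibility gives $b(\mu_\nu-\mu_c)\le a(\lambda_\nu-\lambda_c)$. Combine this with $\ln(1/\alpha)\ge a+1$ and $\ln(1/\kappa)\ge1$.

We prove the first inequality by induction on $\nu$. By the induction hypothesis, $L(\nu')\le1/\sigma(\nu')$ for all $\nu'<\nu$. So every unpredictable met transmission with number in $(c,\nu]$ is $c$-lucky. Each contributes at least $1/(\nu-c)$ to $Y_i^c\le1/b$. There are therefore at most $(\nu-c)/b$ of them.

The same range contains $\mu_\nu-\mu_c$ predictable transmissions. A met transmission after the cut multiplies the weight by at most $e^b$, and the others leave it unchanged. This proves (10).

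Write $\lambda=\lambda_{N_i}$ and $\mu=\mu_{N_i}$, and note that $G_{\min}\le\min\{0,a\lambda-b\mu\}$. By (10), (7) and admissibility,

$$\begin{aligned}\ln L_i&\le a\lambda_c+b(\mu-\mu_c)+o(H)\\&=G_c+b\mu+o(H)\\&\le\min\{a\lambda,b\mu\}+\epsilon H/2+o(H).\end{aligned}$$

Since $\lambda+\mu\le N$, we have

$$\min\{a\lambda,b\mu\}\le\frac N{1/a+1/b}=(1-\epsilon)H.$$

Thus condition 2 holds with $\delta=\epsilon/3$.

In both cases, every protocol satisfying (5) fails with probability $1-o(1)$. Since $b=(1+o(1))\ln n$ and $\epsilon$ is arbitrary, Theorem 7 follows. ■

## References

[1] Q. Wang, P. Xu, K. Ren, and X.-Y. Li, "Towards optimal adaptive UFH-based anti-jamming wireless communication," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 1, 2012.

[2] M. Strasser, C. Pöpper, S. Čapkun, and M. Čagalj, "Jamming-resistant key establishment using uncoordinated frequency hopping," in *Proc. IEEE S&P*, 2008, pp. 64–78.

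[3] M. Strasser, C. Pöpper, and S. Čapkun, "Efficient uncoordinated FHSS anti-jamming communication," in *Proc. ACM MobiHoc*, 2009, pp. 207–218.

[4] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, no. 2, pp. 143–154, 1979.

[5] D. Slater, P. Tague, R. Poovendran, and B. J. Matt, "A coding-theoretic approach for efficient message verification over insecure channels," in *Proc. ACM WiSec*, 2009, pp. 151–160.

[6] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, no. 1, pp. 31–45, 2014.

[7] P. Zhou and T. Jiang, "Towards optimal adaptive wireless communications in unknown environments," arXiv:1505.06608, 2015.

[8] D. Meier, Y. A. Pignolet, S. Schmid, and R. Wattenhofer, "Speed dating despite jammers," in *Proc. DCOSS*, 2009.

[9] M. Wiese and P. Papadimitratos, "Frequency hopping does not increase anti-jamming resilience of wireless channels," arXiv:1512.06645, 2015.

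[10] J. W. Byers, M. Luby, M. Mitzenmacher, and A. Rege, "A digital fountain approach to reliable distribution of bulk data," in *Proc. ACM SIGCOMM*, 1998.

[11] K. Censor-Hillel, B. Haeupler, D. E. Hershkowitz, and G. Zuzic, "Broadcasting in noisy radio networks," arXiv:1705.07369, 2017.

[12] T. Imielinski, S. Viswanathan, and B. R. Badrinath, "Power efficient filtering of data on air," in *Proc. EDBT*, 1994.

[13] S. Dolev, S. Gilbert, R. Guerraoui, and C. Newport, "Secure communication over radio channels," in *Proc. ACM PODC*, 2008.

[14] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Ann. Probab.*, vol. 23, no. 3, pp. 1125–1138, 1995.
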